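# Lotteries of Linear Decision Rules for the Normal E Model of Chance-Constrained Programming: Risk Bounds Independent of the Horizon

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Charnes and Kirby [1] admitted arbitrary decision rules into the $n$-period E model, in part to learn whether the customary restriction to linear rules can be justified. This paper measures the cost of that restriction when the disturbances are normal and every constraint has its own total probability of failure. If the linear rule may be drawn by lot and is allowed a safety margin, the worst-case increase in risk is asymptotically a factor equal to the dimension of the state. The length of the horizon plays no part.

## ABSTRACT

The $n$-period E model is considered in linear state form, with fixed prices, normal disturbances, and a state of dimension $d$. Any decision rule can be replaced by a lottery over linear rules, drawn before the first period, with the same expected profit. For $0<\eta<1/2$, the lottery turns the risk $\varepsilon$ of each row into at most $4(d+2)\varepsilon+\eta$, provided its disturbances are reduced by the factor $2\sqrt{d+2}\,\Phi^{-1}(1-\eta)$. These bounds do not depend on the numbers of periods, decisions, or constraints.

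With a larger reduction, still depending only on $d$ and $\eta$, the multiplier falls to $d+O(\sqrt d)$. No such reduction permits a multiplier below $d$. For quadratic costs with set-up charges and no other constraints, no reduction is needed: the worst ratio between the best linear rule and the best rule lies between $d$ and $d+O(\sqrt d)$. The lottery is built from simulations of the given rule. An efficient method of finding the best lottery is not claimed.

## 1. INTRODUCTION

Sections 2 to 4 give an example, review earlier work, and state the model. Sections 5 and 6 construct a linear rule from a few dependent simulations of an arbitrary rule. Sections 7 and 8 draw the consequences. The paper closes with three examples showing which losses are unavoidable.

The problem of Ref. 1, with fixed prices, is:

maximize

$$E\sum_{t=1}^n c_t^Tu_t$$

subject to

$$P\Big(\sum_{i\le t}A_{ti}u_i\le b_t\Big)\ge\alpha_t,\qquad u_t\ge0,\qquad t=1,\dots,n. \tag{1}$$

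The probabilities are taken row by row, and $u_t$ may be any function of $b_1,\dots,b_{t-1}$.

Each row may fail on an event of its own, and nothing limits the size of the failure. Over a long horizon there need not be a single sample path on which all rows hold. A nonlinear rule can use its observations to choose which rows to sacrifice. Charnes and Kirby described this freedom by conditional probability levels depending on the history, and left their determination open. The question here is how much that freedom, together with all other nonlinearity, is worth.

Suppose that the disturbances are normal and that the past acts on the future through a linear state of dimension $d$. The results are as follows.

1. A lottery over linear rules matches the expected profit of any rule. It multiplies every risk by at most $d+O(\sqrt d)$, apart from an additive $\eta$, when run with disturbances reduced by a factor depending only on $d$ and $\eta$ (Corollary 1). The lottery selects the constraints to be sacrificed before anything is observed.
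2. A multiplier smaller than $d$ is impossible, whatever reduction factor is allowed (Theorem 4).
3. For two-sided tolerances the disturbances can be left unchanged. It suffices to widen the tolerances by a factor depending only on $\eta$; the multiplier is then $4(d+2)$ (Theorem 3).
4. For quadratic costs with set-up charges and no other constraints, a single linear rule is within a factor $d+O(\sqrt d)$ of optimal, and the factor $d$ can be approached (Corollary 2 and Theorem 4).

Two restrictions should be kept in view. The number $d$ includes the memory of the disturbances as well as that of the decisions. Also, an inequality imposed with probability 1, such as $u_t\ge0$, is kept only with probability $1-\eta$. This cannot be avoided, since a nonconstant normal variable is sometimes negative.

## 2. A CHANCE-CONSTRAINED EXAMPLE: THE HEATING-OIL PROBLEM

In the problem of Charnes, Cooper, and Symonds [2], production $R_t$ and sales $S_t$ change the inventory according to

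$$I_{t+1}=I_t+R_t-S_t. \tag{2}$$

Each period has a sales constraint $I_{t+1}\ge0$, a storage limit, and bounds on $R_t$, each with its own risk.

If sales are independent and normal, the inventory is the entire state and $d=1$. Means, variances, costs, and limits may vary arbitrarily with the season. If sales follow a normal autoregression of order $p$, then $d=p+1$.

Corollary 1 gives the following for independent sales. Whatever risks $\varepsilon_k$ a production policy achieves, a lottery over linear policies achieves risks $12\varepsilon_k+\eta$ at the same expected cost, when the deviations of sales from their means are divided by $2\sqrt3\,\Phi^{-1}(1-\eta)$. The statement is the same for ten periods and for a million.

## 3. CHOICE OF DECISION RULES

Linear rules became standard because they lead to convex deterministic equivalents [3]. The interpretation of the constraints in problem 1, and the scope of claims about the form of optimal rules, were examined by Eisner, Kaplan, and Soden [4] and by Garstka and Wets [5]. The piecewise-linearity theorem of Ref. 1 is not used below.

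Linear rules are optimal for unconstrained quadratic problems [6] and under constraints on second moments [7]. Those results do not reach problem 1, because a chance constraint bounds no moment.

For worst-case formulations, Bertsimas, Iancu, and Parrilo [8] proved linear rules optimal in a one-dimensional model. Bertsimas and Goyal [9] showed that in two-stage covering problems the loss can grow roughly as the square root of the number of rows. Kuhn, Wiesemann, and Georghiou [10] compute bounds for an individual stochastic program from dual linear rules, and Dvorkin, Mallapragada, and Botterud [11] adapt this method to chance constraints. Guigues and Henrion [12] study linear rules projected onto hard constraints. I know of no earlier bound, uniform in the horizon, that compares linear rules with all rules under separate total chance constraints in general linear systems.

Corollary 2 is related to the proposal of Bookbinder and Tan [13] to fix set-up periods in advance. It is also related to the comparison of periodic and event-driven control by Åström and Bernhardsson [14], who treated scalar systems.

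Several ingredients of the proof are borrowed. Drawing noise orthogonally to an ensemble, so that sample covariances evolve exactly, is used in filtering by Pham [15]. Interpolating among stored states and decisions goes back at least to Gutman and Cwikel [16]. Lemma 1 combines antithetic variables [17] with reflection coupling [18]. The additional requirement here is that exact orthogonality be obtained while every simulated trajectory keeps exactly its original law. This is what prevents errors from accumulating with time.

## 4. THE GENERAL $n$-PERIOD MODEL

The problem treated in the rest of the paper is:

maximize

$$E\sum_{t=1}^n c_t^Tu_t$$

subject to

$$
\begin{aligned}
&x_{t+1}=f_t+F_tx_t+H_tu_t+\sigma G_t\xi_t, && t=1,\dots,n,\\
&P(z_{t(k)}\in C_k)\ge\alpha_k, && k=1,\dots,m.
\end{aligned} \tag{3}
$$

The following assumptions are made.

(a) The state $x_t$ lies in $\mathbb R^d$, $d\ge1$, and $x_1$ is given. The decision $u_t$ has any finite dimension. All of $c_t,f_t,F_t,H_t,G_t$ are known constants.

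(b) The vectors $\xi_t$ have any finite dimensions. All their components are independent standard normal variables, with distribution function $\Phi$.

(c) Here $z_t=(x_t,u_t)$ and $z_{n+1}=x_{n+1}$. Each $C_k$ is closed and convex. Constraint $k$ is called a *row* if $C_k$ is a half-space.

(d) A *rule* gives $u_t$ as a Borel function of $\xi_1,\dots,\xi_{t-1}$ and an independent random seed. Whenever expected profit is mentioned, each $c_t^Tu_t$ is integrable.

The number $\sigma>0$ is the *disturbance level*. The *risk* of constraint $k$ is $P(z_{t(k)}\notin C_k)$. A rule is *linear* if it uses no seed and each $u_t$ is an affine function of past disturbances. A *lottery* is a linear rule drawn at random before period 1, independently of the disturbances. Its risks and profit include the average over this drawing.

Problem 1 has the form of problem 3 whenever the $b_t$ are jointly normal. Write $b_t=Eb_t+\sum_{i\le t}B_{ti}\xi_i$ in terms of its innovations, and let $x_{t+1}$ be a coordinate vector for

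$$\Big(\sum_{i\le t}(B_{ji}\xi_i-A_{ji}u_i)\Big)_{j\ge t}.$$

This vector depends linearly on $(x_t,u_t,\xi_t)$, and it determines the slacks of period $t$. One may therefore take for $d$ the largest rank of the block matrices $[A_{ji}\ B_{ji}]_{j\ge t,\ i\le t}$.

Below, $|\cdot|$ is the Euclidean norm and $\mathbf 1$ is a vector of ones. The symbol $X^+$ denotes the Moore–Penrose inverse, and $\preceq$ is the positive semidefinite order.

## 5. COUPLING THEORY

A given rule will be simulated $N$ times, and $K$ fixed averages of the simulations will be formed. The averages must receive disturbances that lie in a prescribed subspace and are never small. Each individual simulation must still receive disturbances with the correct law.

**Definition.** Let $\kappa>0$. An *$(N,K,\kappa)$ design* is a nonnegative $K\times N$ matrix $W$ whose rows sum to 1 and which has the following property. For every subspace $L\subset\mathbb R^K$ of codimension at most $d+1$, there is a random vector $g\in\mathbb R^N$ such that each $g_j$ is standard normal and

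$$Wg\in L,\qquad |Wg|^2\ge\kappa\qquad\text{almost surely}. \tag{4}$$

The law of $g$ is required to be a Borel function of $L$.

The coordinates of $g$ need not be independent or jointly normal. Since $E|Wg|^2\le K$, every design has $\kappa\le K$.

**Lemma 1.** *For each integer $K\ge d+3$ there is a $(2K,\,K,\,K-d-2)$ design.*

*Proof.* Let $W$ average disjoint pairs. It suffices to find two standard normal vectors in $\mathbb R^K$ whose midpoint lies in $L$ and is long enough.

Put $q=\dim L\ge K-d-1\ge2$. Write a standard normal vector as $R\theta+h$, where $\theta$ is a unit vector in $L$ and $h\perp L$. The variables $R,\theta,h$ are independent. Let $\Psi$ be the distribution function of $R$, and define $R'$ by $\Psi(R')=1-\Psi(R)$. Then $R'\theta-h$ is also standard normal. The midpoint of the two vectors is $\tfrac12(R+R')\theta\in L$.

The density $\psi$ of $R$ is proportional to $r^{q-1}e^{-r^2/2}$. With $r_0=\sqrt{q-1}$ and $0\le s<r_0$,

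$$\log\frac{\psi(r_0+s)}{\psi(r_0-s)}=r_0^2\log\frac{r_0+s}{r_0-s}-2r_0s\ge0.$$

Integration gives $\Psi(r_0-s)\le1-\Psi(r_0+s)$. Hence, if one of $R,R'$ equals $r_0-s$, the other is at least $r_0+s$. In every case $R+R'\ge2r_0$. The squared length of the midpoint is therefore at least $q-1\ge K-d-2$. ∎

Pairing doubles the number of simulations. The next lemma avoids this by letting many simulations share their partners.

**Lemma 2.** *There is an absolute constant $C$ such that, for each integer $\Delta$ with $1\le\Delta\le\sqrt d$, there is a design with*

$$K\le N\le d\,(1+C/\Delta),\qquad \kappa=d/\Delta^2.$$

*Proof.* Put $p=34\lceil d/\Delta\rceil$ and $K=d+1+2p$. Select $K$ edges from $\lceil K/\Delta^2\rceil$ disjoint complete bipartite graphs having $\Delta$ vertices on each side. The resulting graph has degrees at most $\Delta$ and at most $2K/\Delta+2\Delta$ vertices.

Use one coordinate of $g$ for each edge and one for each vertex. Since $\Delta\le d/\Delta$, their number $N$ is $d+O(d/\Delta)$. The row of $W$ belonging to an edge gives weight $\sqrt2/(2+\sqrt2)$ to that edge and weight $1/(2+\sqrt2)$ to each of its ends.

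A classical planar martingale is needed. For a Brownian motion $\beta$, put

$$\phi_s=\int_0^s(1+r)^{-1/2}\,d\beta_r,\qquad M_s=\sqrt{1+s}\,(\cos\phi_s,\ \sin\phi_s).$$

Itô's formula gives $dM_s=v_s\,d\beta_s$, where $v_s=(-\sin\phi_s,\cos\phi_s)$ is a unit vector. Also $|M_1-M_0|\ge\sqrt2-1$.

Because $\dim L\ge2p$, the Gram–Schmidt process supplies $p$ mutually orthogonal planes in $L$, measurably in $L$. Run an independent copy of this martingale in each plane, and set

$$w_s=\Delta^{-1/2}\sum_{l=1}^p\int_0^s v^l_r\,d\beta^l_r .$$

Then $w_1\in L$ and $|w_1|^2\ge p(\sqrt2-1)^2/\Delta$. The vectors $v^1_s,\dots,v^p_s$ are orthonormal. The coordinate of $w$ belonging to edge $i$ therefore has quadratic variation at the rate

$$\omega_i(s)=\Delta^{-1}\sum_l(v^l_{s,i})^2\le1/\Delta .$$

Let $S_s$ be the symmetric matrix, indexed by the vertices, with diagonal entries 1, entry $-\omega_i(s)$ for the two ends of edge $i$, and zeros elsewhere. It is diagonally dominant and hence positive semidefinite. With an independent vector Brownian motion $\beta'$, define

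$$\zeta_s=\int_0^sS_r^{1/2}\,d\beta'_r .$$

For a vertex $a$ and an edge $i=\{a,b\}$, set

$$g_a=\zeta_{1,a},\qquad g_i=w_{1,i}-(\zeta_{1,a}+\zeta_{1,b})/\sqrt2 .$$

Each of these is the value at time 1 of a continuous martingale starting at zero. The rate of quadratic variation is 1 for a vertex. For an edge it is $\omega_i+(2-2\omega_i)/2=1$. By Lévy's characterization of Brownian motion, every coordinate of $g$ is standard normal.

Finally, $Wg=(\sqrt2-1)w_1\in L$. Since $(\sqrt2-1)^4>1/34$, it follows that $|Wg|^2\ge p/(34\Delta)\ge d/\Delta^2$. ∎

## 6. LINEAR RULES BUILT FROM SAMPLE TRAJECTORIES

### Theorem 1

*Assume (a) to (d). Let an $(N,K,\kappa)$ design $W$ and any rule be given. There are random trajectories $z^1,\dots,z^N$, and a linear rule determined by them, with the following properties.*

*(i) Each $z^j=(z^j_t)_t$ has the law of the trajectory of the given rule at level 1.*

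*(ii) Put $y^i_t=\sum_jW_{ij}z^j_t$. When the linear rule is run at any level $\sigma$ with fresh disturbances, its trajectory satisfies*

$$z_t=\sum_{i=1}^K\pi_{t,i}\,y^i_t,\qquad\sum_{i=1}^K\pi_{t,i}=1 \tag{5}$$

*almost surely for every $t$. Conditionally on $z^1,\dots,z^N$, the vector $\pi_t$ is normal with mean $\mathbf 1/K$ and*

$$\operatorname{Cov}\pi_t\preceq\frac{\sigma^2}{\kappa}\,\Pi,\qquad \Pi=I-\mathbf 1\mathbf 1^T/K. \tag{6}$$

*Proof.* The simulations are constructed first. Give each of them the state $x_1$ and an independent seed. Suppose that they have reached period $t$. Each computes its decision by applying the given rule to its own seed and its own past disturbances.

Let $\bar z_t=(\bar x_t,\bar u_t)=K^{-1}\sum_iy^i_t$. Let $Z_t$ be the matrix with columns $y^i_t-\bar z_t$. Denote its state rows by $X_t$ and its decision rows by $U_t$, and put

$$Y^0=F_tX_t+H_tU_t .$$

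The components of the next disturbance are drawn one at a time. Let $G^1,\dots,G^r$ be the columns of $G_t$. At step $l$, let $L$ be the orthogonal complement of $\mathbf 1$ and the $d$ rows of $Y^{l-1}$. Draw $g$ as in relation 4, using fresh randomness. Give $g_j$ to simulation $j$ as the $l$th component of its disturbance, and put

$$Y^l=Y^{l-1}+G^l(Wg)^T .$$

Conditionally on all earlier drawings, $g_j$ is standard normal. The disturbances of any one simulation are consequently independent standard normal variables, independent of its seed. This proves (i).

The rows of $W$ sum to 1, and $\mathbf 1^TWg=0$ at every step. Therefore

$$\bar x_{t+1}=f_t+F_t\bar x_t+H_t\bar u_t,\qquad X_{t+1}=Y^r. \tag{7}$$

Since $Y^{l-1}Wg=0$, the cross terms in $Y^l(Y^l)^T$ vanish:

$$Y^l(Y^l)^T=Y^{l-1}(Y^{l-1})^T+|Wg|^2\,G^l(G^l)^T .$$

Summing over $l$ gives

$$X_{t+1}X_{t+1}^T\succeq Y^0(Y^0)^T+\kappa\,G_tG_t^T. \tag{8}$$

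Now hold the simulations fixed and define the least-squares feedback

$$u_t=\bar u_t+U_tX_t^+(x_t-\bar x_t). \tag{9}$$

This is a linear rule. Put $\tau=\sigma^2/\kappa$. It will be shown by induction that its state satisfies

$$Ex_t=\bar x_t,\qquad \operatorname{Cov}x_t\preceq\tau X_tX_t^T. \tag{10}$$

For $t=1$ the state is constant and relation 10 holds.

Assume relation 10 for period $t$. It implies that $x_t-\bar x_t$ lies in the range of $X_t$ almost surely. Put $\lambda_t=X_t^+(x_t-\bar x_t)$. Then $z_t-\bar z_t=Z_t\lambda_t$, and $\lambda_t$ is a centered normal vector.

The matrix $X_t^+X_t$ is the orthogonal projection onto the row space of $X_t$, and that space is orthogonal to $\mathbf 1$. Hence

$$\operatorname{Cov}\lambda_t\preceq\tau X_t^+X_t\preceq\tau\Pi,\qquad\mathbf 1^T\lambda_t=0 .$$

Thus $\pi_t=\mathbf 1/K+\lambda_t$ satisfies relations 5 and 6.

By relation 7,

$$x_{t+1}-\bar x_{t+1}=Y^0\lambda_t+\sigma G_t\xi_t .$$

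The two terms are centered and independent. Relation 8 now yields

$$\operatorname{Cov}x_{t+1}\preceq\tau\big[Y^0(Y^0)^T+\kappa G_tG_t^T\big]\preceq\tau X_{t+1}X_{t+1}^T .$$

This completes the induction and the proof. ∎

Drawing the simulations is the lottery. The construction does not refer to the constraints or the prices, so one lottery serves for all of them. No moment of the given rule has been assumed finite.

## 7. DECISION RULES FOR THE E MODEL

### Theorem 2

*Assume (a) to (d), and let an $(N,K,\kappa)$ design be given. Suppose that a rule has expected profit $v$ and risks $\varepsilon_1,\dots,\varepsilon_m$ at level 1. For $\sigma>0$ put*

$$h=\frac{\sqrt\kappa}{K\sigma}.$$

*There is a lottery over at most $m+2$ linear rules, each accompanied by a set of "released" constraints, such that at level $\sigma$:*

*(i) The expected profit is $v$.*

*(ii) Constraint $k$ is released with probability at most $N\varepsilon_k$.*

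*(iii) Under each of the linear rules, an unreleased row has risk at most $\Phi(-h)$. Any other unreleased constraint has risk at most $K\Phi(-h)$.*

*Proof.* Take the lottery of Theorem 1, and release constraint $k$ if at least one simulation violates it. Each simulation does so with probability $\varepsilon_k$, which gives (ii).

If constraint $k$ is not released, convexity places all the $y^i_{t(k)}$ in $C_k$. By relation 5, the constraint then holds whenever all the weights $\pi_{t(k),i}$ are nonnegative. Each weight has mean $1/K$ and standard deviation at most $\sigma/\sqrt\kappa$. The risk is therefore at most $K\Phi(-h)$.

For an unreleased row, let $s_i\ge0$ be the slack at $y^i_{t(k)}$. The slack of the linear rule is $\sum_i\pi_{t(k),i}s_i$. It is normal with mean $\sum_is_i/K$. Its standard deviation is at most

$$\sigma|s|/\sqrt\kappa\le\sigma\sum_is_i/\sqrt\kappa .$$

Its risk is thus at most $\Phi(-h)$, and (iii) follows.

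By relations 5 and 6, the profit of the lottery is integrable. Its conditional mean is a fixed convex combination of the profits of the $N$ simulations. This gives (i).

It remains to reduce the number of rules. Consider the vector in $\mathbb R^{m+1}$ made up of the conditional expected profit and the $m$ indicators of release. The mean of an integrable random vector lies in the convex hull of any set that carries its law. By Carathéodory's theorem, $m+2$ outcomes reproduce this mean. ∎

**Corollary 1.** *Assume (a) to (d), and let $0<\eta<1/2$. Let a rule have risks $\varepsilon_k$ at level 1. In each of the following cases there is a lottery with the same expected profit whose risk on every row $k$, at level $\sigma$, is at most $N\varepsilon_k+\eta$.*

| Multiplier $N$ | Sufficient value of $1/\sigma$ |
|---|---|
| $4(d+2)$ | $2\sqrt{d+2}\;\Phi^{-1}(1-\eta)$ |
| $d(1+C/\Delta)$, for an integer $1\le\Delta\le\sqrt d$ | $(1+C)\Delta\sqrt d\;\Phi^{-1}(1-\eta)$ |

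*The choice $\Delta=\lfloor\sqrt d\rfloor$ gives $N=d+O(\sqrt d)$. The same bound holds for all convex constraints if $\eta$ is replaced by $\eta/N$ in the second column.*

*Proof.* Apply Theorem 2 with the design of Lemma 1 for $K=2d+4$, or with that of Lemma 2. ∎

In problem 1, an unreleased row satisfies the deterministic inequality of Ref. 3: its mean slack is at least $h$ standard deviations. Thus, within the losses stated, the allocation of risk over histories can be replaced by an initial drawing among finitely many solutions of ordinary deterministic equivalents. If an unrelated continuous variable is observed before period 1, it can perform the drawing. The lottery is then a piecewise linear rule with at most $m+2$ pieces.

## 8. DECISION RULES FOR SOME SPECIAL CASES

For tolerances and mean-square objectives, the comparison can be made at the original disturbance level. The subscript "lin" below refers to the lottery of Theorem 1, and unmarked operators refer to the given rule.

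### Theorem 3

*Assume (a) to (d), take an $(N,K,\kappa)$ design, and put $\rho=K/\kappa$. Run both the rule and the lottery at level 1. For every period $t$, every real affine function $\varphi$ of $z_t$, and all $a\ge0$ and $\gamma>0$,*

$$E_{\rm lin}\,\varphi^2\le\rho\,E\varphi^2, \tag{11}$$

$$P_{\rm lin}\big(|\varphi|>(1+\gamma\sqrt\rho)\,a\big)\le N\,P(|\varphi|>a)+2\Phi(-\gamma), \tag{12}$$

$$P_{\rm lin}(\varphi\ne0)\le N\,P(\varphi\ne0). \tag{13}$$

*In particular, one may take $N=4(d+2)$ and $\rho=2$.*

*Proof.* Put $\varphi_i=\varphi(y^i_t)$, and let $\bar\varphi$ be their average. Given the simulations, $\varphi$ is normal with mean $\bar\varphi$ and variance at most

$$\kappa^{-1}\Big(\sum_i\varphi_i^2-K\bar\varphi^2\Big).$$

Since $\kappa\le K$, its conditional second moment is at most $\kappa^{-1}\sum_i\varphi_i^2$. Convexity gives $E\varphi_i^2\le E\varphi^2$, and relation 11 follows.

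Except with probability $N\,P(|\varphi|>a)$, all the simulations have $|\varphi|\le a$. In that event the conditional mean is at most $a$ in absolute value, and the conditional standard deviation is at most $a\sqrt\rho$. This proves relation 12. Relation 13 follows by putting $a=0$ and letting $\gamma\to\infty$. ∎

**Corollary 2.** *Assume the dynamics of problem 3 at level 1, with (a), (b), and (d) and no further constraints. Let the cost of a rule be*

$$J=E\sum_t\Big[Q_t(z_t)+\sum_jk_{tj}\,\mathbb 1(u_{tj}\ne0)\Big], \tag{14}$$

*where each $Q_t$ is a sum of squares of affine functions and $k_{tj}\ge0$. For every rule there is a single linear rule of cost at most $\Lambda_dJ$, where $\Lambda_d$ depends only on $d$ and*

$$\Lambda_d\le2d+6,\qquad\Lambda_d\le d+O(\sqrt d).$$

*Proof.* By relations 11 and 13, the lottery has expected cost at most $\max(N,\rho)J$. Some outcome costs no more than this. Use Lemma 1 with $K=d+3$, or Lemma 2 with $\Delta=\lfloor\sqrt d\rfloor$. In both cases $\kappa\ge1$, so that $\rho\le N$. ∎

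Under a linear rule each $u_{tj}$ is either identically zero or almost surely nonzero. The rule of Corollary 2 therefore has a calendar of set-ups that is fixed in advance.

Normality can be weakened at some cost in the constants. The following theorem of Wang and Wang [19] will be used. Suppose that a law has a monotone density on a bounded interval, and that its mean is at least $1/r$ of the length of the interval from each end. Then there are $r$ random variables, each with this law, whose sum is constant.

**Corollary 3.** *Replace assumption (b) by the following. The components of the disturbances are independent and symmetric, with variance 1. For fixed $a>0$ and a fixed integer $q\ge1$, the law of each is at least $1/q$ times the uniform law on $[-a,a]$. Then every rule at level 1 has a lottery with the same expected profit whose risk on row $k$, at level $\sigma$, is at most*

$$8q(d+1)\,\varepsilon_k+16q^2(d+1)\,\sigma^2/a^2 .$$

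*Proof.* A design is constructed with the law of the current component in place of the normal law. Write this law as $q^{-1}\mathrm{Unif}[-a,a]+(1-q^{-1})\nu$, with $\nu$ symmetric. Let $K=2d+2$, and let $W$ average disjoint groups of $4q$ coordinates.

Given $L$, choose a vertex $\theta$ of $L\cap[-1,1]^K$. At least $\dim L\ge d+1$ of its coordinates equal $\pm1$. Draw a fair sign $s$.

Divide group $i$ into $q$ quadruples, and select one of them uniformly. By the quoted theorem with $r=4$, its four members can be given the density

$$(1+s\theta_i\operatorname{sgn}y)/(2a),\qquad|y|\le a,$$

and the constant sum $2s\theta_ia$. Give every other quadruple the values $(y,-y,y,-y)$, with $y$ drawn from $\nu$. The vertex may be chosen lexicographically. The couplings may be chosen measurably, since they form nonempty compact sets with closed graph in the parameter $s\theta_i$.

Every coordinate now has the required law, and $Wg=sa\theta/(2q)\in L$. This is a design with

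$$N=8q(d+1),\qquad\kappa=(d+1)a^2/(4q^2).$$

The proof of Theorem 1 applies unchanged, except that $\pi_t$ need not be normal. In Theorem 2, Chebyshev's inequality replaces $\Phi(-h)$ by $h^{-2}=K^2\sigma^2/\kappa$. ∎

## 9. EXAMPLES

All three examples are instances of problem 3. In each, $x_2=\sigma\xi$ is observed, where $\xi$ is standard normal in $\mathbb R^d$. A decision $u\in\mathbb R^M$ is then taken, and

$$x_3=x_2-\sum_{j=1}^Mu_jv_j \tag{15}$$

for given unit vectors $v_j$. A linear rule has the form $u_j=\bar u_j+D_j^T\xi$. The index $j$ is called *active* if $D_j\ne0$.

### Example 1

This example shows that the lottery is necessary. Let $d=1$ and all $v_j=1$. Impose $x_3=0$ and $u_j=0$ for every $j$, writing each equation as two rows.

Divide the line into $M$ intervals of equal probability. Put $u_j=x_2$ when $\xi$ falls in the $j$th interval, and $u_j=0$ otherwise. Every risk is then at most $1/M$.

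Under a single linear rule, at any level, one of $x_3,u_1,\dots,u_M$ is a nonconstant normal variable. One of its two rows has risk at least $1/2$.

### Example 2

Choose the $v_j$ so that every unit vector is within $\delta$ of one of them. At level 1, select an index $j$ maximizing $|v_j^T\xi|$. Put $u_j=v_j^T\xi$, and set the other decisions to zero. This rule uses only one decision and has $|x_3|\le\delta|\xi|$.

A linear rule with fewer than $d$ active indices cannot do this. There is a unit vector $e$ orthogonal to all its active $v_j$, and

$$e^Tx_3=\sigma e^T\xi+\text{constant}. \tag{16}$$

This observation gives the following lower bounds.

### Theorem 4

*Let $d\ge1$ and $0\le\Lambda<d$.*

*(i) There is an $\eta>0$ with the following property. For every $\sigma>0$ there are an instance of problem 3, with state dimension $d$ and only row constraints, and a rule with risks $\varepsilon_k$ at level 1, such that every lottery at level $\sigma$ has risk greater than $\Lambda\varepsilon_k+\eta$ for some $k$.*

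*(ii) There are a cost of the form 14, with state dimension $d$, and a rule of cost $J$, such that every linear rule costs more than $\Lambda J$.*

*Proof.* For (ii), take the cost $\#\{j:u_j\ne0\}+d|x_3|^2$. The rule of Example 2 has expected cost at most $1+d^2\delta^2$. A linear rule either has at least $d$ active indices or, by relation 16, has $E|x_3|^2\ge1$. It therefore costs at least $d$. A small enough $\delta$ proves the assertion.

For (i), choose $\varepsilon\in(0,1)$ with $1-(1-\varepsilon)^d>\Lambda\varepsilon$. Then choose a large integer $r$ and a small $\eta>0$ such that

$$(1-8d\eta)(1-1/r)\big[1-(1-\varepsilon)^d\big]>\Lambda\varepsilon+2\eta. \tag{17}$$

These choices do not depend on $\sigma$. Given $\sigma$, impose two families of rows:

$$\pm x_{3,i}\le\frac{\sigma}{2\sqrt d}\quad(i=1,\dots,d),\qquad\pm a^Tu\le0\quad\big(a\in\{0,\dots,r\}^M\big).$$

Take $\delta$ so small that the rule of Example 2 has risk at most $\eta/d$ on each row of the first family. Suppose that a lottery has risk at most $\Lambda\varepsilon_k+\eta$ on every row.

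The lottery then violates the first family with probability at most $4d\eta$. Satisfying that family requires $|e^Tx_3|\le\sigma/2$ for every unit vector $e$. By relation 16, a linear rule with fewer than $d$ active indices does so with probability at most $1/\sqrt{2\pi}<1/2$. Hence the lottery has at least $d$ active indices with probability at least $1-8d\eta$.

Now draw $a$ with independent coordinates. Each is zero with probability $1-\varepsilon$ and otherwise uniform on $\{1,\dots,r\}$. The risks of the two rows belonging to $a$ add up to $P(a^Tu\ne0)$. For the rule of Example 2, the average of this sum over $a$ is at most $\varepsilon$. For the lottery it is therefore at most $\Lambda\varepsilon+2\eta$.

On the other hand, consider a linear rule with at least $d$ active indices. The support of $a$ contains an active index with probability at least $1-(1-\varepsilon)^d$. Fix such a support, one active index $j$ in it, and all the other coordinates of $a$. At most one value of $a_j$ makes $\sum_ia_iD_i=0$. For every other value, $a^Tu$ is a nonconstant normal variable and is almost surely nonzero.

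The average for the lottery is thus at least the left side of relation 17. This is a contradiction. ∎

Corollary 1 and Theorem 4 place the best possible risk multiplier between $d$ and $d+O(\sqrt d)$.

### Example 3

This example shows that the reduction of the disturbances must grow with $d$. Choose the $v_j$ so that their convex hull contains the ball of radius $1/2$. Impose the single polyhedral constraint

$$u\ge0,\qquad\sum_ju_jv_j=x_2,\qquad\sum_ju_j\le4\sqrt d .$$

At level 1 it can be met whenever $|\xi|\le2\sqrt d$. By the Gaussian concentration inequality, some rule has risk at most $e^{-d/2}$.

Suppose that a lottery at level $\sigma$ has risk at most $\eta'<1/2$. Then one of its linear rules also does. For that rule the equation holds with positive probability, and hence identically, so that $\sum_jv_jD_j^T=\sigma I$. Taking traces gives $\sigma d\le\sum_j|D_j|$.

The two inequalities require $\bar u_j\ge\Phi^{-1}(1-\eta')|D_j|$ and $\sum_j\bar u_j\le4\sqrt d$. Consequently

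$$\frac1\sigma\ge\frac14\sqrt d\;\Phi^{-1}(1-\eta').$$

For general convex constraints and fixed $\eta$, the reduction in the first line of Corollary 1 is therefore optimal up to a factor of order $\sqrt{\log d}$.

## REFERENCES CITED

1. A. Charnes and M. J. L. Kirby, "Optimal Decision Rules for the E Model of Chance-Constrained Programming," Research Analysis Corporation, McLean, Va.
2. A. Charnes, W. W. Cooper, and G. H. Symonds, "Cost Horizons and Certainty Equivalents: An Approach to Stochastic Programming of Heating Oil," *Mgt. Sci.*, 4: 235–63 (1958).
3. A. Charnes and W. W. Cooper, "Deterministic Equivalents for Optimizing and Satisficing under Chance Constraints," *Opns. Res.*, 11: 18–39 (1963).
4. M. J. Eisner, R. S. Kaplan, and J. V. Soden, "Admissible Decision Rules for the E-Model of Chance-Constrained Programming," *Mgt. Sci.*, 17: 337–53 (1971).
5. S. J. Garstka and R. J.-B. Wets, "On Decision Rules in Stochastic Programming," *Math. Programming*, 7: 117–43 (1974).
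6. H. A. Simon, "Dynamic Programming under Uncertainty with a Quadratic Criterion Function," *Econometrica*, 24: 74–81 (1956).
7. A. Gattami, "Generalized Linear Quadratic Control," *IEEE Trans. Automat. Control*, 55: 131–36 (2010).
8. D. Bertsimas, D. A. Iancu, and P. A. Parrilo, "Optimality of Affine Policies in Multistage Robust Optimization," *Math. Opns. Res.*, 35: 363–94 (2010).
9. D. Bertsimas and V. Goyal, "On the Power and Limitations of Affine Policies in Two-Stage Adaptive Optimization," *Math. Programming*, 134: 491–531 (2012).
10. D. Kuhn, W. Wiesemann, and A. Georghiou, "Primal and Dual Linear Decision Rules in Stochastic and Robust Optimization," *Math. Programming*, 130: 177–209 (2011).
11. V. Dvorkin, D. Mallapragada, and A. Botterud, "Multi-Stage Decision Rules for Power Generation & Storage Investments with Performance Guarantees," arXiv:2206.01675 (2022).
12. V. Guigues and R. Henrion, "Joint Dynamic Probabilistic Constraints with Projected Linear Decision Rules," arXiv:1601.05238 (2016).
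13. J. H. Bookbinder and J.-Y. Tan, "Strategies for the Probabilistic Lot-Sizing Problem with Service-Level Constraints," *Mgt. Sci.*, 34: 1096–1108 (1988).
14. K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue Sampling for First Order Stochastic Systems," *Proc. 41st IEEE Conf. Decision and Control* (2002).
15. D. T. Pham, "Stochastic Methods for Sequential Data Assimilation in Strongly Nonlinear Systems," *Monthly Weather Rev.*, 129: 1194–1207 (2001).
16. P.-O. Gutman and M. Cwikel, "Admissible Sets and Feedback Control for Discrete-Time Linear Dynamical Systems with Bounded Controls and States," *IEEE Trans. Automat. Control*, 31: 373–76 (1986).
17. J. M. Hammersley and K. W. Morton, "A New Monte Carlo Technique: Antithetic Variates," *Proc. Cambridge Phil. Soc.*, 52: 449–75 (1956).
18. T. Lindvall and L. C. G. Rogers, "Coupling of Multidimensional Diffusions by Reflection," *Ann. Probab.*, 14: 860–72 (1986).
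19. B. Wang and R. Wang, "The Complete Mixability and Convex Minimization Problems with Monotone Marginal Densities," *J. Multivariate Anal.*, 102: 1344–60 (2011).
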